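\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{Translation Symmetries of Large Independent Sets\\ in Powers of Long Odd Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds on the Shannon capacity of an odd cycle $C_p$ come from
independent sets in the strong powers $C_p^d$, and such sets are often found
by prescribing a group of translations. We study what this restriction costs
when $d\geq 2$ is fixed and $p$ is large. Let $2^\nu$ be the largest power of
$2$ dividing $p-1$. We show that an independent set whose size is within
$O(p^{d-2})$ of $\alpha(C_p^d)$ is invariant under only
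$O(p^{d-\lceil d/\nu\rceil})$ translations, and that this exponent is best
possible. In particular, for all sufficiently large primes
$p\equiv 3\pmod 4$, no maximum independent set in $C_p^d$ is invariant under a
nonzero translation. On the other hand, for every large odd $p$, a suitable
group of $p^{d-2}$ translations can be prescribed at a cost of only
$o(p^{d-1})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The rate at which a noisy channel can be used without any error depends only
on the graph $G$ that records which input symbols can be confused. It is
measured by the \emph{Shannon capacity}~\cite{S56}
$$c(G)=\sup_{d\geq 1}\alpha(G^d)^{1/d},$$
where $\alpha$ denotes the independence number and powers are strong powers.
Lov\'asz~\cite{L79} proved that $c(C_5)=\sqrt5$. The capacity of longer odd
cycles is unknown; see \cite{BPZ26,IRCR,T26} for recent lower bounds.

Throughout the paper, $d\geq2$ is fixed and $p\geq5$ is odd. A set
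$S\subseteq\Z_p^d$ is independent in $C_p^d$ exactly when the cubes
$s+\{0,1\}^d$, $s\in S$, are disjoint. We call such a set a \emph{packing} and
write $G(d,p)=\alpha(C_p^d)$. The uncovered cells are the \emph{holes}, and
their number is $h(S)=p^d-2^d|S|$. Every axis-parallel line contains an odd
number of holes, so $h(S)\geq p^{d-1}$. Baumert \textit{et al.}~\cite{B71}
showed that equality is possible if $p\equiv1\pmod{2^d}$, and Bohman, Holzman,
and Natarajan~\cite{BHN09} classified the optimal packings in that case. For
general $p$, Bohman~\cite{B03,B05} proved that
\begin{equation}
\label{eq:bohman}
G(d,p)=\frac{p^d-p^{d-1}}{2^d}-O(p^{d-2}),
\end{equation}
which implies that $p/2-c(C_p)\to0$. Buys, Polak, and Zuiddam~\cite{BPZ25}
obtained this limit from lattice packings. Their lattices live in a finer
torus, so their translations need not survive the passage to $\Z_p^d$.
Packings that are subspaces of $\Z_p^d$ are studied in~\cite{GR21}.

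Mathew and \"Osterg{\aa}rd~\cite{MO} showed that the automorphism group of
$C_p^d$ is $D_p\wr S_d$ and searched for packings invariant under its cyclic
subgroups. They found packings of sizes $350$, $748$, $1534$, and $381$ in
$C_7^5$, $C_{11}^4$, $C_{13}^4$, and $C_{15}^3$. In all four cases the
successful group was generated by a translation. Packings of sizes $367$,
$766$, $1535$, and $383$ have since been found~\cite{IRCR,PS19}. These numbers
are coprime to $p$, so none of the larger packings is invariant under a
nonzero translation. Yet translations remain useful: the packing in $C_{13}^6$
given in~\cite{IRCR} is invariant under a group of $13^2$ of them. It is
therefore natural to ask how much translation symmetry a good packing can
have.

Let $T(S)=\{v\in\Z_p^d:S+v=S\}$, and let $G_k(d,p)$ be the largest size of a
packing that is invariant under some group of $p^k$ translations. Let $2^\nu$
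be the largest power of $2$ dividing $p-1$, and put
$$r=\lceil d/\nu\rceil .$$
In the current work we show that, for fixed $d$ and large $p$, the estimate
(\ref{eq:bohman}) holds for $G_k(d,p)$ if and only if $k\leq d-r$. In
particular, if $p\equiv3\pmod4$ is a prime that is large in terms of $d$, then
a search with a prescribed nonzero translation cannot find an optimal packing.
We also show that the loss is small: for every $k\leq d-2$ and every $\nu$,
the two main terms of (\ref{eq:bohman}) are attained by $G_k(d,p)$. The upper
bounds rest on a structure theorem for the holes of nearly optimal packings.
It is proved by a compactness argument and gives no information about
particular small values of $p$.

The constructions are given in Section~\ref{sec:constr}. The holes of nearly
optimal packings are studied in Section~\ref{sec:two} for $d=2$ and in
Section~\ref{sec:high} for general $d$. In Section~\ref{sec:results}, the bound
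on $|T(S)|$ is deduced and the results are tabulated.

\section{Prescribing Translations of Packings}
\label{sec:constr}

Our packings are obtained by rounding a real lattice. The idea of controlling
such a lattice by principal minors, and the general shape of the matrices
below, come from~\cite{BPZ25}. We allow the cubes to overlap slightly before
rounding. This leaves enough freedom to put many integer vectors into the
lattice.

\begin{lem}
\label{lem:round}
Let $p$ be sufficiently large, $1/p\leq\varepsilon\leq1$, and
$w_1,\ldots,w_d>0$. Let $Q$ be a $d\times d$ matrix with ones on the diagonal
and even integers elsewhere, such that
$$\frac{w_iQ_{ij}}{w_j}=
\begin{cases}
1+O(\varepsilon)&\text{if }i<j,\\
-p(1+O(\varepsilon))&\text{if }i>j.
\end{cases}$$
Then there is a packing $S$ with $h(S)\leq(1+O(\varepsilon))p^{d-1}$ such that
$T(S)$ contains every $v$ with $Qv\equiv0\pmod p$.
\end{lem}

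\begin{proof}
Put $R=Q/p$. In the expansion of a principal minor of order $m$, exactly one
term has $m-1$ factors below the diagonal, and it comes from an $m$-cycle.
Hence every nonempty principal minor $\det R_J$ equals $(1+O(\varepsilon))/p$.
For $t_1,\ldots,t_d\geq0$ we get
\begin{align*}
f(t)&:=\det\bigl(I-R+\operatorname{diag}(t)R\bigr)
 =\sum_J\det R_J\prod_{i\in J}(t_i-1)\\
&\phantom{:}=1-\frac1p+\frac1p\prod_it_i
 +O\Bigl(\frac{\varepsilon}{p}\prod_i(2+t_i)\Bigr).
\end{align*}
The matrix $B=(pI-Q)/2$ is integral and has determinant $(p/2)^df(0)>0$. The
lattice $\Lambda=pB^{-1}\Z^d$ therefore contains $p\Z^d$ with index $\det B$.
It also contains every integer vector $v$ with $Qv\equiv0\pmod p$.

Let $x\in\Lambda\cap(-2,2)^d$ be nonzero, and write $(I-R)x=2n$ with
$n\in\Z^d$. Put $t_i=2n_i/(2n_i-x_i)$ if $n_i\neq0$, and $t_i=0$ otherwise.
Then $0\leq t_i\leq2/(2-|x_i|)$ and $(I-R+\operatorname{diag}(t)R)x=0$. Thus
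$f(t)=0$, which gives
\begin{equation}
\label{eq:overlap}
\prod_i(2-|x_i|)=O(\varepsilon/p).
\end{equation}
In particular, $\Lambda$ has no nonzero vector in $[-1,1]^d$, and hence at most
$4^d$ vectors in $(-2,2)^d$.

Choose $u\in[0,1)^d$ uniformly at random, and place a cube at
$\lfloor y+u\rfloor$ for each $y\in\Lambda$. The cubes of $y$ and $y+x$ can
meet only if $x\in(-2,2)^d$, and then they do so with probability at most
$\prod_i(2-|x_i|)$. Delete every cube that meets another one. The remaining
cubes are disjoint, and their set is invariant under $\Lambda\cap\Z^d$. By
(\ref{eq:overlap}), for some $u$ only a fraction $O(\varepsilon/p)$ of the
cubes is deleted. Reducing modulo $p$, we get a packing with
$2^d|S|\geq p^df(0)(1-O(\varepsilon/p))=p^d-(1+O(\varepsilon))p^{d-1}$.
\end{proof}

The solutions of $m$ homogeneous linear congruences form a subgroup of
$\Z_p^d$ whose order is divisible by $p^{d-m}$. This group has subgroups of
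order $p^k$ for all $k\leq d-m$. It remains to find matrices $Q$ whose rows,
modulo $p$, are combinations of few vectors.

\begin{thm}
\label{thm:blocks}
If $k\leq d-r$, then $2^dG_k(d,p)=p^d-p^{d-1}-O(p^{d-2})$.
\end{thm}

\begin{proof}
Split $\{1,\ldots,d\}$ into $r$ intervals of at most $\nu$ indices, let
$P=2^d\lfloor p/2^d\rfloor$, and put
$$Q_{ij}=
\begin{cases}
2^{j-i}&\text{if }j\geq i,\\
(1-p)2^{j-i}&\text{if $j<i$ and $i,j$ lie in the same interval},\\
-P\,2^{j-i}&\text{otherwise}.
\end{cases}$$
The entries off the diagonal are even integers, and Lemma~\ref{lem:round}
applies with $w_i=2^i$ and $\varepsilon=1/p$. Modulo $p$, the vector
$(2^iQ_{ij})_j$ depends only on the interval containing $i$. So $Qv\equiv0$
amounts to $r$ congruences.
\end{proof}

\begin{thm}
\label{thm:twochecks}
If $k\leq d-2$, then $2^dG_k(d,p)=p^d-p^{d-1}-O(p^{d-1-\delta})$, where
$\delta=1/(2^d-2)$.
\end{thm}

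\begin{proof}
Let $q$ be the largest power of $2$ not exceeding $p^\delta$; we may assume
that $q\geq2$. Put $w_1=1$ and $w_{i+1}=qw_i^2$, so that
$w_d^2=q^{2^d-2}\leq p$. The integers $b_i=\sum_{m\leq i}w_i/w_m$ are odd.
Hence there are even integers $a_i$ with $|a_i|\leq w_i$ and
$a_ib_i\equiv1-p\pmod{2w_i}$. Let $[j<i]$ be $1$ if $j<i$ and $0$ otherwise,
and put
$$Q_{ij}=a_ib_j+\bigl(1-a_ib_i-p\,[j<i]\bigr)\frac{w_j}{w_i}.$$
Then $Q_{ii}=1$, the other entries are even integers, and
$$\frac{w_iQ_{ij}}{w_j}=1-p\,[j<i]
 +a_iw_i\Bigl(\frac{b_j}{w_j}-\frac{b_i}{w_i}\Bigr).$$
The absolute value of the last term is at most $2w_i^2/w_{i+1}=2/q$ if $j>i$,
and at most $2w_d^2/w_2\leq2p/q$ if $j<i$. So Lemma~\ref{lem:round} applies
with $\varepsilon=1/q$. Finally, $Qv\equiv0\pmod p$ follows from the two
congruences $\sum_jb_jv_j\equiv\sum_jw_jv_j\equiv0\pmod p$.
\end{proof}

\section{Holes in Two Dimensions}
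\label{sec:two}

For the upper bounds we take a sequence of packings with $p\to\infty$ and pass
to an ultraproduct. From now until the end of the proof of
Theorem~\ref{thm:main}, $p$ is thus an infinite odd integer. A quantity is
$O(1)$ if its absolute value is less than a standard number, \emph{unbounded}
otherwise, and $o(1)$ if it is infinitesimal. We write $a\approx b$ if
$a-b=o(1)$; for elements of $\R/\Z$, estimates are meant modulo $1$. Objects
defined term by term are called internal, and an internal family of $O(1)$
quantities has a common standard bound. The words ``measure'' and ``almost
every'' (a.e.) refer to the Loeb measure obtained from normalized counting
measure. It is countably additive and satisfies Fubini's theorem;
see~\cite{ES12}.

An \emph{$i$-line} is a line parallel to the unit vector $\ee_i$. It is
\emph{perfect} if it contains exactly one hole. A \emph{slice} is obtained by
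fixing all coordinates outside a given set, and it inherits a packing. A
packing in $\Z_p^m$, $m\geq2$, is \emph{tight} if it has $p^{m-1}+O(p^{m-2})$
holes. Every $m$-dimensional slice has at least $p^{m-1}$ holes. So, by
Markov's inequality, in a tight packing almost every line is perfect and
almost every slice of dimension at least $2$ is tight.

For $t\in\Z_p$, let $\langle t\rangle$ be its \emph{even} representative in
$(-p,p)$, and let $\phi(t)=\langle t\rangle/2p\in\R/\Z$. Then $\phi$ is an
injective homomorphism, and $\phi(n)=n/2p$ for every even integer $n$. If the
$i$-line through $x$ is perfect, define $t_i(x)\in\Z_p$ by requiring
$x-t_i(x)\ee_i$ to be its hole. Otherwise let $t_i(x)=0$. Put
$$\theta_i(x)=\phi(t_i(x)),\qquad
K_{ij}(x)=\langle t_i(x+\ee_j)-t_i(x)\rangle\quad(i\neq j).$$
Thus $\theta_i(x+\ee_j)-\theta_i(x)=K_{ij}(x)/2p$. Let $\kappa_{ij}(x)$ be the
most frequent value of $K_{ij}$ in the $(i,j)$-slice through $x$ (the least
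one in case of a tie). We write $\ex(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and
say that two functions $f$ and $g$ \emph{correlate} if the mean of $f\bar g$ is
not $o(1)$.

\begin{lem}
\label{lem:two}
In a tight packing in $\Z_p^2$, the following hold for $\{i,j\}=\{1,2\}$.
\begin{enumerate}[\upshape(a)]
\item $\kappa_{12}\kappa_{21}=-p+O(1)$.
\item $K_{ij}=\kappa_{ij}+O(1)$ a.e.
\item If $\kappa_{ij}=o(p)$, then
$\theta_i=\kappa_{ij}\theta_j+O(|\kappa_{ij}|/p)$ a.e.
\item There is an even integer $\lambda$ with $\kappa_{ji}\lambda=-p+O(1)$ such
that $\ex(\theta_i)$ correlates with $\ex(\phi(x_i+\lambda x_j))$.
\end{enumerate}
\end{lem}

\begin{proof}
We write cells as $(x,y)$, and call the $1$-lines rows and the $2$-lines
columns. A hole is \emph{regular} if its row and its column are perfect, and a
line is regular if it contains a regular hole. All but $O(1)$ lines are
regular. The four neighbors of a regular hole lie in four different squares,
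each of which covers one of the four diagonal neighbors. These squares
therefore form a pinwheel: of the two squares directly below and above the
hole, one extends to the right and the other to the left. The hole has
\emph{sign} $\chi=1$ if the lower one extends to the right, and $\chi=-1$
otherwise.

Let column $0$ be the first column of a longest interval of regular columns
(any column, if all are regular). A \emph{run} is a maximal interval of regular
columns in $[0,p)$. There are $O(1)$ runs, and the length of the first one is
not $o(p)$.

\medskip\noindent\emph{Step 1: passing from one column to the next.}
Unroll the torus to $\Z\times\Z_p$, and color each square by the parity of its
left column. Along a row the color changes only at holes, and the cells
$(0,y)$ and $(p,y)$, if covered, have opposite colors. The colors of the
squares meeting column $x$ form a cyclic word. Its maximal constant segments
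are called \emph{blocks}, and the length of a block is the number of rows that
it covers. Let $N_x$ be the number of color changes in the word.

Match each square meeting both columns $x$ and $x+1$ with itself. All other
squares meeting either column have color $x+1$. In each gap between the common
squares (or in the whole column, if there are none), they fill the same rows
in both columns apart from $O(1)$ holes, and we match them in order. This
matching preserves colors and cyclic order, omits $O(1)$ squares, and
displaces each of the others by $O(1)$ rows.

If both columns are regular, we can say more. Suppose that the hole $(x,y)$
has sign $1$. It is the lowest cell of a gap $[y,y+\ell]$, where $\ell\geq2$ is
the length of the block above it. The other gaps have even length, so the hole
of column $x+1$ lies in the same gap. That hole is regular, hence next to a
common square, and it is not in the perfect row $y$. So it is $(x+1,y+\ell)$,
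and it has sign $1$. In other words, the hole jumps up over one block, this
block moves down by one row, and nothing else changes. For sign $-1$ the
directions are reversed.

It follows that the word, the number $N_x\geq2$, and the sign $\chi$ are
constant along a run. The hole jumps over the blocks in cyclic order, and after
$N_x$ steps the whole column, including the hole, has moved by $-\chi$. Only
$O(1)$ steps are not inside a run. Hence any two of the columns $0,\ldots,p$
have the same word after $O(1)$ letters are deleted from each. Put $N=N_0$; then
$N_x=N+O(1)$.

Define $M$ in the same way as $N$, with the roles of the coordinates exchanged.
The words of the rows have $p(M+O(1))$ color changes in total. Those at holes
and at steps outside the runs number $O(p)$. Any other color change between
columns $x$ and $x+1$ occurs in a row of the block that moves. A run therefore
contributes at most $(p/N_x+1)p=O(p^2/N)$ of them, and
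\begin{equation}
\label{eq:NM}
NM=O(p).
\end{equation}
By symmetry we may assume from now on that $N=o(p)$.

\medskip\noindent\emph{Step 2: long runs.}
Call a run \emph{long} if its length is not $O(N)$. The first run is long, and
all but $O(N)$ columns lie in long runs. In a long run every block has
unbounded length. Indeed, the hole jumps over a given block, of length $\ell$,
within the first $N_x$ steps. If $\ell=O(1)$, then after $\ell N_x$ further
steps it is still in the run and is back in the row from which it jumped. But
that row is perfect.

Deleting $O(1)$ letters destroys no block of unbounded length, so $N_x=N$ in
every long run. If a hole $(x,y)$ in a long run is at distance at least $N$ from
its ends, then $(x-\chi N,y+1)$ is a regular hole. Therefore
\begin{equation}
\label{eq:exact}
K_{12}=\chi N
\end{equation}
on the row of every hole whose column lies outside $O(1)$ intervals of length
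$O(N)$. Here $\chi$ is the sign of that hole.

\medskip\noindent\emph{Step 3: the lengths of the blocks.}
For $0\leq x\leq p$, let $F(x)$ be the sum of $\chi/N$ over the steps between
$0$ and $x$ that lie inside long runs. Composing the matchings, we see that all
but $O(1)$ squares of column $x$ correspond to squares of column $0$ that have
the same color and lie $F(x)+O(1)$ rows higher. Let $b_n$, $n\in\Z$, be the
lowest rows of the blocks of column $0$ in increasing order, with
$b_{n+N}=b_n+p$, numbered so that block $n$ has color $n$. Then there is a
standard $E$ such that, for each $0\leq x\leq p$ and all but $E$ rows $y$,
\begin{equation}
\label{eq:color}
b_n+E<y+F(x)<b_{n+1}-E\quad\Longrightarrow\quad(x,y)\text{ has color }n.
\end{equation}

We claim that $b_{n+1}-b_n=|F(p)|+O(1)$ for all $n$. If $b_{n+1}-b_n$ exceeded
$|F(p)|$ by an unbounded amount, then (\ref{eq:color}) would give rows with the
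same color in columns $0$ and $p$. Suppose instead that $|F(p)|$ exceeds
$b_{n+1}-b_n$ by an unbounded amount, say with $F(p)>0$. Choose an unbounded
integer $u$ that is at most a tenth of this amount and of every block length.
Let $x'$ and $x''$ be the first columns at which $F$ reaches $3u$ and
$b_{n+1}-b_n+3u$. By (\ref{eq:color}), all but $O(1)$ of the rows in
$[b_n-2u,b_n-u]$ have colors $n-1$, $n$, $n+1$ in columns $0$, $x'$, $x''$. So
unboundedly many rows contain two holes, a contradiction.

Averaging the claim over a period gives $|F(p)|=p/N+O(1)$. It follows that all
long runs have the same sign $\chi$, that $F(x)=\chi x/N+O(1)$, and that all
blocks in long runs have length $p/N+O(1)$. A jump over a block of length
$\ell$ gives $K_{21}=-\chi\ell$. Together with (\ref{eq:exact}), this proves
(b) for both pairs, with
$$\kappa_{12}=\chi N,\qquad\kappa_{21}=-\chi p/N+O(1).$$

\medskip\noindent\emph{Step 4: the positions of the blocks.}
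We show that (a) holds and that
\begin{equation}
\label{eq:ap}
b_n=b_0+np/N+O(1).
\end{equation}
If $N=O(1)$, both follow from Step 3. Otherwise $M=O(p/N)=o(p)$ by
(\ref{eq:NM}), so Steps 2 and 3 also apply with the coordinates exchanged.
Thus $|\kappa_{21}|=M$, and $|K_{21}|=M$ on the column of every hole whose row
lies outside $O(1)$ intervals of length $O(p/N)$. The holes of the columns
$0,\ldots,N-1$ go once around the torus in jumps of length $p/N+O(1)$, so only
$O(1)$ of them lie in these intervals. Their jumps are the block lengths of
column $0$. Hence all but $O(1)$ of these lengths are exactly $M$, and the
others are $M+O(1)$. We get $b_n=b_0+nM+O(1)$ for $0\leq n\leq N$. In particular
$NM=p+O(1)$, and (a) and (\ref{eq:ap}) follow.

\medskip\noindent\emph{Step 5: the positions of the holes.}
Write $\kappa=\kappa_{12}$. A hole $(x,y)$ in a long run lies between two blocks
of unbounded length. By (\ref{eq:color}), $y+x/\kappa=b_n+O(1)$ for some $n$
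whose parity is the color of the square above the hole. This color is $x-1$ if
$\chi=1$ and $x$ if $\chi=-1$, so the parity of $x+n$ is the same for all these
holes. By (\ref{eq:ap}), $x+\kappa y=\kappa b_0+\chi np+O(N)$. Therefore
$$\phi(x+\kappa y)=\frac{(p+1)x+\kappa y}{2p}
=\frac{x+\chi n}{2}+\frac{\kappa b_0}{2p}+O(N/p)=\gamma+O(N/p)$$
for a constant $\gamma\in\R/\Z$. Put $\psi(x,y)=\phi(x+\kappa y)-\gamma$. The
function $\psi-\theta_1$ is constant on each perfect row, and
$\psi-\kappa\theta_2$ is constant on each perfect column. Both are $O(N/p)$ at
the holes in long runs, and hence a.e. This proves (c), and (d) with
$\lambda=\kappa$, for $(i,j)=(1,2)$.

If $N$ is unbounded, then $M=o(p)$ and the case $(i,j)=(2,1)$ is symmetric. If
$N=O(1)$, then (c) is vacuous for $(2,1)$, and only (d) remains. In the first
run, any $N$ consecutive jumps have total length $p-1$, so the first $x$ jumps
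have total length $(p-1)x/N+O(1)$. On this run we therefore have
$$\theta_2(x,y)-\phi(y+\kappa_{21}x)\approx\beta x/p+\gamma'$$
with constants $\beta=O(1)$ and $\gamma'$. Since the length of the run is not
$o(p)$, the function $\ex(\theta_2-\phi(y+\kappa_{21}x))$ correlates with a
standard continuous function of $x/p\in\R/\Z$. By uniform approximation with
trigonometric polynomials, it correlates with $\ex(mx/p)=\ex(\phi(2mx))$ for
some $m=O(1)$. Take $\lambda=\kappa_{21}+2m$.
\end{proof}

\section{Holes in Higher Dimensions}
\label{sec:high}

Consider now a tight packing in $\Z_p^d$. Lemma~\ref{lem:two} applies in almost
every two-dimensional slice, and we have to show that different slices fit
together. Two simple facts will be used repeatedly.
\begin{enumerate}
\item[(H)] A property of $i$-lines that holds for almost every $i$-line also
holds for the $i$-line through almost every hole. This is because each line
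contains a hole and there are only $(1+o(1))p^{d-1}$ holes.
\item[(U)] If $n\not\equiv0\pmod p$, then the standard part of
$\phi(nt)+\gamma$, $t\in\Z_p$, does not lie a.e.\ in a closed half of the circle
$\R/\Z$. In particular, it is not a.e.\ constant. Indeed, it is uniformly
distributed on the circle or on a coset of a subgroup of odd order at
least~$3$.
\end{enumerate}
The pair $(i,j)$ is \emph{short} at $x$ if $\kappa_{ij}(x)=o(p)$. By
Lemma~\ref{lem:two}(a), in a tight slice this fails exactly when
$\kappa_{ji}=O(1)$, and we always have $2\leq|\kappa_{ij}|\leq p/2+O(1)$. By
Lemma~\ref{lem:two}(c), on almost every $j$-line on which $(i,j)$ is short,
\begin{equation}
\label{eq:line}
\theta_i\approx\phi(\kappa_{ij}x_j)+\text{constant}\qquad\text{a.e.}
\end{equation}

\begin{lem}
\label{lem:three}
In a tight packing in $\Z_p^3$, the following hold for
$\{i,j,l\}=\{1,2,3\}$.
\begin{enumerate}[\upshape(a)]
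\item For a.e.\ $x$, the pair $(i,j)$ is short at $x$ if and only if it is
short at $x+\ee_l$.
\item If $(i,l)$ is short on a set of positive measure, then $(i,j)$ is short
either almost everywhere or almost nowhere.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(i,j,l)=(1,2,3)$, and let $f(x_3)$ and $g(x_2)$ be the standard parts of
$\kappa_{12}/2p$ and $\kappa_{13}/2p$. They lie in $[-\frac14,\frac14]$ a.e.,
and $(1,2)$ is short where $f=0$. The increments of $\theta_1$ around a unit
square sum to zero. By Lemma~\ref{lem:two}(b), this gives
$$f(x_3+1)-f(x_3)\equiv g(x_2+1)-g(x_2)\pmod 1\qquad\text{a.e.}$$
So both sides are a.e.\ equal to a constant $\gamma$. For a.e.\ $x_3$, the
points $f(x_3)+n\gamma$ with $n$ standard all lie in $[-\frac14,\frac14]$ modulo
$1$. Hence either $\gamma=0$, or $\gamma=\frac12$ and $f=\pm\frac14$ a.e. In
both cases (a) holds.

For (b), apply (a) to the pair $(1,3)$. We find a $3$-line such that
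(\ref{eq:line}) holds for $\theta_1$ on this line and on its translate by
$\ee_2$, and such that $\theta_1(x+\ee_2)-\theta_1(x)\approx f(x_3)$ a.e.\ on the
line. Then $f(x_3)\approx\phi(nx_3)+\gamma'$ a.e., for some $n$ and $\gamma'$.
By (U), $n\equiv0$, so $f$ is a.e.\ constant.
\end{proof}

A direction $i$ is \emph{leading} if $(i,j)$ is short a.e.\ for every $j\neq i$.

\begin{lem}
\label{lem:leading}
Every tight packing has a leading direction.
\end{lem}

\begin{proof}
By (H) and Lemmas~\ref{lem:two} and~\ref{lem:three}(a), almost every hole $x$
has the following properties for all $i\neq j$ and all standard $u\in\Z^d$. The
$i$-line through $x+u$ is perfect, the $(i,j)$-slice through $x+u$ is tight,
$K_{ij}(x+u)=\kappa_{ij}(x+u)+O(1)$, and $(i,j)$ is short at $x+u$ if and only
if it is short at $x$. At such a hole, write $i\prec j$ if
$\kappa_{ij}(x)=O(1)$. This holds if and only if $K_{ij}(x+u)=O(1)$ for one,
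and then for every, standard $u$.

The relation $\prec$ is antisymmetric by Lemma~\ref{lem:two}(a). To see that it
is transitive, let $i\prec j\prec l$ and $n=K_{jl}(x)=O(1)$. The cell
$x'=x+\ee_l-n\ee_j$ is a hole, so $t_i(x')=t_i(x)=0$. Follow the path from $x$
to $x-n\ee_j$ and then to $x'$. It shows that $K_{il}(x-n\ee_j)$ is congruent
modulo $2p$ to a sum of $|n|$ terms that are all $O(1)$. Hence $i\prec l$.

Let $A_i$ be the set of cells at which $(i,j)$ is short for all $j\neq i$. It is
a union of $i$-lines, and it contains $x$ if $i$ is minimal for $\prec$. By (H),
some $A=A_i$ has positive measure. For a.e.\ $x\in A$, every $(i,j,l)$-slice
through $x$ is tight and meets $A$ in a set of positive measure. By
Lemma~\ref{lem:three}(b), $(i,j)$ is then short a.e.\ in this slice. Within the
slice, $\kappa_{ij}$ depends only on $x_l$, so $(i,j)$ is short a.e.\ on the
$l$-line through $x$. Moreover, $\kappa_{il}$ is constant on that line. Thus, for
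a.e.\ $x\in A$, almost all of each line through $x$ lies in $A$. The indicator
function of $A$ is therefore a.e.\ unchanged by averaging in any direction, and
$A$ has full measure.
\end{proof}

\begin{lem}
\label{lem:linear}
Suppose that direction $1$ is leading in a tight packing. Then each
$\kappa_{1j}$ is a.e.\ equal to a constant $w_j$, and
$\theta_1\approx\phi(x_1+w_2x_2+\cdots+w_dx_d)+\gamma$ a.e.\ for a constant
$\gamma$.
\end{lem}

\begin{proof}
We show that, in almost every $(1,2,3)$-slice, the function
$\kappa(x_3)=\kappa_{12}$ is a.e.\ constant. By (\ref{eq:line}) for $3$-lines,
$$\theta_1(x_1,x_2,u+s)-\theta_1(x_1,x_2,u)
-\theta_1(x_1,x_2,v+s)+\theta_1(x_1,x_2,v)\approx0$$
for a.e.\ $(x_1,x_2,u,v,s)$. By (\ref{eq:line}) for $2$-lines, for
a.e.\ $(x_1,u,v,s)$ the left side is, up to $o(1)$ and for a.e.\ $x_2$, the sum of
$\phi(nx_2)$ and a constant, where
$$n=\kappa(u+s)-\kappa(u)-\kappa(v+s)+\kappa(v)=o(p).$$
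By (U), $n=0$. Hence, for a.e.\ $s$, the difference $\kappa(u+s)-\kappa(u)$ is
a.e.\ equal to its most frequent value $\Delta(s)$. The elements $s$ with this
property form a subgroup of full measure, which must be all of $\Z_p$. Then
$\Delta$ is an internal homomorphism from $\Z_p$ to the integers, so $\Delta=0$
and $\kappa$ is a.e.\ constant.

The same argument applies to any two directions in place of $2$ and $3$.
Changing the coordinates one at a time, we get $\kappa_{1j}(x)=\kappa_{1j}(x')$
for a.e.\ pair $x,x'$. This proves the first assertion. By (\ref{eq:line}), the
standard part of $\theta_1-\phi(x_1+w_2x_2+\cdots+w_dx_d)$ is a.e.\ constant on
almost every line, and the second assertion follows in the same way.
\end{proof}

\begin{thm}
\label{thm:structure}
For every tight packing, after a permutation of the coordinates, there are
integers $w_1=1,w_2,\ldots,w_d$, all $o(p)$, such that $\kappa_{ij}=w_j/w_i$
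a.e.\ for all $i<j$. In particular, each $w_{i+1}/w_i$ is an even integer.
\end{thm}

\begin{proof}
Let direction $1$ be leading, take $w_2,\ldots,w_d$ from
Lemma~\ref{lem:linear}, and order the directions so that
$|w_2|\leq\cdots\leq|w_d|$. All pairs $2\leq i<j$ are treated alike, so we
consider $(2,3)$. We may work in a tight $(1,2,3)$-slice in which
$\kappa_{12}=w_2$ and $\kappa_{13}=w_3$ a.e.

Suppose that $\{i,j,l\}=\{1,2,3\}$ and that $i$ is leading in the slice, so that
$\kappa_{ij}$ and $\kappa_{il}$ are a.e.\ constant. On almost every $l$-line on
which $\kappa_{ij}\kappa_{jl}=o(p)$, Lemma~\ref{lem:two}(c) gives
$\kappa_{il}\theta_l\approx\theta_i\approx\kappa_{ij}\theta_j
\approx\kappa_{ij}\kappa_{jl}\theta_l$ a.e. By (U), we get the implication
\begin{equation}
\label{eq:mult}
\kappa_{ij}\kappa_{jl}=o(p)\quad\Longrightarrow\quad
\kappa_{il}=\kappa_{ij}\kappa_{jl}\qquad\text{a.e.}
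\end{equation}
Since $|w_2|\leq|w_3|$, we cannot have $w_2=w_3\kappa_{32}$. So
$w_3\kappa_{32}\neq o(p)$ a.e. By (\ref{eq:mult}), it remains to show that
$w_2\kappa_{23}=o(p)$ a.e.

Suppose that this fails on a set of positive measure. On that set $\kappa_{23}$
and $\kappa_{32}$ are both unbounded, and hence both $o(p)$. It follows that
$w_2$ and $w_3$ are unbounded as well, so all six pairs are short there. By
Lemma~\ref{lem:three}(b), all three directions are leading. By
Lemma~\ref{lem:linear}, all six functions $\kappa_{ij}$ are a.e.\ constant. The
product of $\kappa_{12}\kappa_{23}$ and $\kappa_{32}\kappa_{21}$ is $p^2+O(p)$, so
$$|\kappa_{ij}\kappa_{jl}|\leq p+O(1)$$
for $(i,j,l)=(1,2,3)$ or for $(i,j,l)=(3,2,1)$.

For almost every hole $x$, the cell $x'=x+\ee_l-K_{jl}(x)\ee_j$ is the hole of
the adjacent $j$-line, and this correspondence is one-to-one. By (H), we can
choose $x$ so that $K_{jl}(x)=\kappa_{jl}+O(1)$ and the formula of
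Lemma~\ref{lem:linear} for $\theta_i$ holds at both $x$ and $x'$. Then
$$0=\theta_i(x')-\theta_i(x)
\approx\frac{\kappa_{il}-\kappa_{ij}K_{jl}(x)}{2p}
\approx-\frac{\kappa_{ij}\kappa_{jl}}{2p}\pmod1,$$
and hence $\kappa_{ij}\kappa_{jl}=o(p)$. For $(i,j,l)=(1,2,3)$ this contradicts
our assumption. For $(i,j,l)=(3,2,1)$, (\ref{eq:mult}) gives
$\kappa_{31}=\kappa_{32}\kappa_{21}$. Then
$w_3\kappa_{32}=\kappa_{13}\kappa_{31}/\kappa_{21}=o(p)$, which is again a
contradiction.
\end{proof}

\section{Results}
\label{sec:results}

We can now bound the group of translations. The statements in this section
concern ordinary finite packings.

\begin{thm}
\label{thm:main}
For every $d\geq2$ and $C>0$ there is a constant $C'$ with the following
property. If $p\geq5$ is odd and $S$ is a packing in $\Z_p^d$ with
$h(S)\leq p^{d-1}+Cp^{d-2}$, then
$$|T(S)|\leq C'p^{\,d-\lceil d/\nu\rceil}.$$
\end{thm}

\begin{proof}
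If not, an ultraproduct of counterexamples is a tight packing for which
$|T(S)|/p^{d-r}$ is unbounded. Apply Theorem~\ref{thm:structure} to it. Let
$$T^\perp=\{\xi\in\Z_p^d:\xi\cdot v=0\text{ for all }v\in T(S)\},$$
so that $|T(S)|\,|T^\perp|=p^d$. Expand $z_i=\ex(\theta_i)$ in the characters
$\ex(\phi(\xi\cdot x))$, $\xi\in\Z_p^d$, and call the squared modulus of a
coefficient the \emph{mass} of the frequency $\xi$. The total mass is $1$. Since
$z_i$ is invariant under $T(S)$, all of its mass lies on $T^\perp$. By the
definition of $\theta_i$ and by (\ref{eq:line}), all but $o(1)$ of the mass of
$z_i$ lies on frequencies whose $j$th coordinate is $w_j/w_i$ for every
$j\geq i$.

For each $a\in\{1,1+\nu,\ldots,1+(r-1)\nu\}$, we construct a vector
$\zeta^{(a)}\in T^\perp$ whose $a$th coordinate is represented by a nonzero
standard integer and whose coordinates $j\geq a+\nu$ vanish. First choose
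$\xi\in T^\perp$ with $\xi_j=w_j/w_a$ for $j\geq a$. If $a+\nu>d$, take
$\zeta^{(a)}=\xi$.

Otherwise let $n=a+\nu$ and $w=w_n/w_a$. Then $2^\nu$ divides $w$, and
$\kappa_{an}=w$ a.e. There are only countably many even integers $\lambda$ with
$w\lambda=-p+O(1)$. By Lemma~\ref{lem:two}(d), for one of them $z_n$ correlates
with $\ex(\phi(x_n+\lambda x_a))$ in a set of $(a,n)$-slices of positive
measure. By Parseval's identity, the mass of $z_n$ on the frequencies with
$a$th coordinate $\lambda$ is not $o(1)$. Hence there is $\eta\in T^\perp$ with
$\eta_a=\lambda$ and $\eta_j=w_j/w_n$ for $j\geq n$. Put
$\zeta^{(a)}=\xi-w\eta$. Its coordinates $j\geq n$ vanish, and its $a$th
coordinate is represented by
$$1-p-w\lambda=O(1).$$
This integer is nonzero, because $2^{\nu+1}$ divides $w\lambda$ and does not
divide $p-1$.

Restricted to the coordinates $1,1+\nu,\ldots,1+(r-1)\nu$, the vectors
$\zeta^{(a)}$ are represented by the rows of a triangular integer matrix whose
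determinant is nonzero and $O(1)$. They generate a subgroup of index $O(1)$ in
$\Z_p^r$. Thus $p^r=O(|T^\perp|)$ and $|T(S)|=O(p^{d-r})$, a contradiction.
\end{proof}

By (\ref{eq:bohman}), which is also the case $k=0$ of
Theorem~\ref{thm:blocks}, the theorem applies to all optimal packings.

\begin{cor}
\label{cor:prime}
For every $d\geq2$ and all sufficiently large primes $p\equiv3\pmod4$, no
maximum independent set in $C_p^d$ is invariant under a nonzero translation.
The order of the stabilizer of such a set divides $2^dd!$.
\end{cor}

\begin{proof}
Here $\nu=1$, so $|T(S)|\leq C'$. As $|T(S)|$ is a power of $p$, it equals $1$
when $p>C'$. The stabilizer then embeds in $(D_p\wr S_d)/\Z_p^d$, which has order
$2^dd!$.
\end{proof}

In three dimensions, known results supply the converse.

\begin{cor}
For all sufficiently large primes $p$, some maximum independent set in $C_p^3$
is invariant under a nonzero translation if and only if $p\equiv1\pmod4$.
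\end{cor}

\begin{proof}
Let $p\equiv1\pmod4$ be prime. Then $G(3,p)=p\lfloor p(p-1)/8\rfloor$; see
\cite{B71} for $p\equiv1\pmod8$ and \cite{BHN13} for $p\equiv5\pmod8$. By a
formula of Hales and of Badalyan and Markosyan (see \cite[Theorem~6.5]{BBZ}),
the largest number of disjoint translates of a $4\times2$ rectangle in $\Z_p^2$
is
$$\min\Bigl\{\Bigl\lfloor\frac p2\Bigl\lfloor\frac p4\Bigr\rfloor\Bigr\rfloor,
\Bigl\lfloor\frac p4\Bigl\lfloor\frac p2\Bigr\rfloor\Bigr\rfloor\Bigr\}
=\Bigl\lfloor\frac{p(p-1)}8\Bigr\rfloor .$$
The preimage of their lower left corners under $x\mapsto(x_1+2x_2,x_3)$ is an
optimal packing that is invariant under $(2,-1,0)$. The other direction is
Corollary~\ref{cor:prime}.
\end{proof}

The case $k=d-1$ is elementary. The size of an invariant packing is a multiple
of $p^{d-1}$ and is at most $p^d/2^d$. Conversely, the words with
$\sum_i2^{i-1}x_i\equiv2^dm\pmod p$ for some $0\leq m<\lfloor p/2^d\rfloor$ form a
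packing with $p^{d-1}$ translations. Hence
\begin{equation}
\label{eq:top}
G_{d-1}(d,p)=p^{d-1}\lfloor p/2^d\rfloor .
\end{equation}

Table~\ref{tab:cost} collects the results in terms of the least number of holes
beyond the unavoidable $p^{d-1}$. Here $\omega(p^{d-2})$ denotes a quantity whose
ratio to $p^{d-2}$ tends to infinity. We have not determined the exact order of
magnitude in the middle row.

\begin{table}[htbp]
\begin{center}
\caption{The excess $p^d-2^dG_k(d,p)-p^{d-1}$ for fixed $d$ and odd
$p\to\infty$}
\label{tab:cost}
\medskip
\begin{tabular}{ll}\hline
Range of $k$ & Excess\\\hline
$0\leq k\leq d-r$ & $O(p^{d-2})$\,$^a$\\
$d-r<k\leq d-2$ & between $\omega(p^{d-2})$\,$^b$ and $O(p^{d-1-\delta})$\,$^c$\\
$k=d-1$ & $((p\bmod2^d)-1)\,p^{d-1}$\ \,$^e$\\\hline
\end{tabular}
\end{center}
\noindent Key to Table~\ref{tab:cost}.\\
\begin{tabular}{ll}
$^a$ & Theorem~\ref{thm:blocks}, $r=\lceil d/\nu\rceil$\\
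$^b$ & Theorem~\ref{thm:main}\\
$^c$ & Theorem~\ref{thm:twochecks}, $\delta=1/(2^d-2)$\\
$^e$ & Equation (\ref{eq:top})
\end{tabular}
\end{table}

Finally, Theorem~\ref{thm:twochecks} gives
$G_{d-2}(d,p)^{1/d}=p/2-1/(2d)+o(1)$ for each fixed $d$. Therefore, as
$p\to\infty$ through odd integers,
$$\frac p2-\sup_{d\geq2}G_{d-2}(d,p)^{1/d}\to0 .$$
Bohman's limit theorem can thus be obtained from independent sets that consist
of at most $p^2$ orbits of a group of translations of $\Z_p^d$.

\end{document}
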